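\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Learnability of a Mixture of Diffusion Models\\ from a Convexity Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
True and fake news may travel over the same network with different transmission probabilities, and observed cascades rarely carry labels. Sharma, He, Seo and Liu showed that unlabeled live-edge graphs suffice to compute a polynomial list of candidate models, one of which approximates the influence function of each type of content. Their proof invokes the Weights and Means algorithm of Feldman, O'Donnell and Servedio, whose analysis contains the difficulty. We give a short proof that uses only hyperplane separation, Carath\'eodory's theorem and Hoeffding's inequality. One inequality shows that every component of non-negligible weight is close to a bounded combination of a few columns of a moment matrix, and the algorithm lists these combinations. No matrix is inverted, and degenerate mixtures need no separate treatment. For $n$ nodes and $m$ edges, the sample complexity improves from $\mathcal{O}((n^4m^8/\epsilon^4)^3\ln(m/\delta))$ to $\mathcal{O}((mn/\epsilon)^6\ln(m/\delta))$. The same proof and the same sample size apply to any fixed number of components.
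\end{abstract}

\section{Introduction}

To decide where to intervene against fake news, a platform needs to know how far a false story would spread from a given set of users. Fact checking is expensive, so this has to be learned from data in which true and false stories are mixed. \citet{sharma} model such data as a mixture of two independent cascade models. Their Theorem~1 states that both influence functions can be learned in polynomial time, up to a list of candidates, when live-edge graphs are observed.

A live-edge graph is a sample from a mixture of product distributions, and its pairwise moments are the off-diagonal entries of a matrix of low rank. The existing proof recovers the edge probabilities from these moments by solving linear systems. The theorem makes no separation assumption, so the systems may be singular or nearly singular, and most of the work goes into handling this. We avoid the systems altogether. Once a small error is allowed, convexity shows that each parameter vector is a \emph{bounded} linear function of the moments, however degenerate the mixture is.

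\subsection{Contributions and Outline}

We describe the model, the theorem and the algorithm in that order. The Appendix contains the complete proof.
\begin{itemize}
\item We prove Theorem~1 of \citet{sharma} under its original hypotheses, without assuming either of the two results that its proof quotes.
\item We replace the analysis of Weights and Means by Lemma~\ref{lem:columns}, whose proof is one chain of inequalities followed by two textbook facts about convex sets.
\item We obtain a smaller sample size, which does not depend on the number $k$ of components. The earlier proof gives $\mathcal{O}((n^4m^8/\epsilon^4)^{k+1}\ln(m/\delta))$.
\end{itemize}

\section{Related Work}

The closest work is the Weights and Means (WAM) algorithm of \citet{fos}. WAM guesses the mixing weights and an ``essential rank'' of the parameter matrix, defined by a gap in its singular values. It then guesses extra columns that restore full rank, guesses a square submatrix, and solves for the remaining entries. Its analysis selects the submatrix by maximizing a determinant and bounds the effect of perturbations on the solution. We keep three ideas from WAM: use pairwise moments, guess the parameters on a few coordinates, and output every guess. We need no guess of the weights or of the rank, no extra columns, and no singular values or determinants.

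\citet{fm} and \citet{cgg} learn mixtures of two product distributions, the former by reducing the problem to a search over a few real parameters. \citet{cm} treat $k$ components using barycentric spanners, higher moments and recursive conditioning. The main guarantees of these papers concern the mixture distribution, which does not in general determine its components. Methods that identify the components require rank and conditioning assumptions \citep{jo} or separated coordinates \citep{gmrs}. \citet{hbgc} study the identification of a mixture of two graphs from epidemic cascades, under structural conditions on the graphs.

Our starting point is a known principle: a direction in which the second moment is small is nearly orthogonal to every heavy component. It underlies spectral dimension reduction \citep{vw}, and \citet{dk} use it to construct lists of candidate parameters. Those methods work with a complete moment matrix, whereas here the diagonal is unavailable. We apply the principle with the $\ell_1$ and $\ell_\infty$ norms, a pairing familiar from the Dantzig selector \citep{ct}, and combine it with Carath\'eodory's theorem so that the diagonal affects only $k+1$ coordinates. We are not aware of an earlier use of this argument for product mixtures.

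The reduction from cascades to product mixtures is due to \citet{sharma}. Our last step, from edge probabilities to influence, is a known bound that appears as Lemma~4 of \citet{chen}. We prove it by the standard coupling.

\section{Diffusion Mixture Model}

\noindent\textbf{Independent Cascade (IC) Model:} Let $G=(V,E)$ be a directed graph with $n$ nodes and $m\ge1$ edges. We use the live-edge description of \citet{kkt}. Given $\theta=(p_e)_{e\in E}\in[0,1]^E$, each edge $e$ is live with probability $p_e$, independently of the others. The influence $\sigma_\theta(S)$ of a seed set $S\subseteq V$ is the expected number of nodes reachable from $S$ along live edges.

\subsection{Mixture of Independent Cascade (MIC)}

A mixture has parameter vectors $\theta_i=(p^i_e)_{e\in E}$ and weights $\pi^i\ge0$, for $i=1,\dots,k$, with $\sum_i\pi^i=1$. The superscript $i$ is an index. A cascade is generated by choosing $i$ with probability $\pi^i$ and then drawing a live-edge graph with parameters $\theta_i$. True and fake news correspond to $k=2$, with components $\theta_T$ and $\theta_F$.

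\medskip
\noindent\textbf{Problem Formulation:} The learner receives $N$ independent, completely observed live-edge graphs. It sees neither their labels nor the weights. It outputs a list of \emph{candidates} $(\hat\theta_1,\dots,\hat\theta_k)$, and a candidate estimates $\sigma_{\theta_i}$ by $\sigma_{\hat\theta_i}$.

\section{Unsupervised Diffusion Network Inference}

\subsection{PAC-Learnability Reduction}

Record a live-edge graph as the indicator vector $X\in\{0,1\}^E$ of its live edges, and define the symmetric matrix
\[
Q=\sum_{i=1}^k\pi^i\,\theta_i\theta_i^{\top}\in[0,1]^{E\times E}.
\]
Distinct edges are independent within each component, so
\begin{equation}\label{eq:moments}
\mathbb{E}[X_eX_a]=Q_{ea}\qquad\text{whenever } e\ne a.
\end{equation}
These moments are all that the algorithm needs.

Call component $i$ \emph{heavy} if $\pi^i\ge\epsilon/(mn)$. We assume $\epsilon\le mn$, since otherwise no component is heavy and there is nothing to prove. As usual, a confidence parameter $\delta>1/2$ is replaced by $1/2$.

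\begin{theorem}\label{thm:main}
Fix $k$ and let $\epsilon,\delta>0$. From
\[
N=\mathcal{O}\Big(\Big(\frac{mn}{\epsilon}\Big)^{6}\ln\frac m\delta\Big)
\]
unlabeled live-edge graphs, Algorithm~\ref{alg} computes a list of $\poly(m^2n/\epsilon)$ candidates in time $\poly(m^2n/\epsilon)\cdot\log(1/\delta)$. With probability at least $1-\delta$, some candidate satisfies
\[
|\sigma_{\hat\theta_i}(S)-\sigma_{\theta_i}(S)|\le\epsilon
\qquad\text{for every heavy $i$ and every } S\subseteq V.
\]
(Proof in the Appendix.)
\end{theorem}

The case $k=2$ contains Theorem~1 of \citet{sharma}. The sample size is within their bound because $(mn/\epsilon)^6\le(mn/\epsilon)^{12}\le(n^4m^8/\epsilon^4)^3$. The good candidate is accurate on all seed sets at once. Thus, for any seed distribution $\mathbb{P}$ and each heavy $M\in\{T,F\}$,
\[
P_{S\sim\mathbb{P}}\big(|\sigma_{\hat\theta_M}(S)-\sigma_{\theta_M}(S)|>\epsilon\big)\le\delta .
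\]
Indeed, this probability is zero whenever the algorithm succeeds, and it is at most $\delta$ if the randomness of the sample is included.

\subsection{Parameter Estimation}

\noindent\textbf{Notation:} Set
\[
r=\Big\lceil\frac{mn}{\epsilon}\Big\rceil,\qquad
h=\frac1{4(k+1)r},\qquad
N=\Big\lceil2r^6\ln\frac{m^2}{\delta}\Big\rceil .
\]
Heavy components have weight at least $1/r$, and we estimate their edge probabilities to within $1/r$. We write $h\mathbb{Z}$ for the integer multiples of $h$, and $\mathrm{clip}(x)$ for the point of $[0,1]$ nearest to $x$.

\medskip
\noindent\textbf{Derivation and algorithm:} Lemma~\ref{lem:columns} shows that a heavy $\theta_i$ is close to a combination of the columns of $Q$ indexed by a set $A$ of at most $k+1$ edges, with coefficients in $[-r^2,r^2]$. In the rows outside $A$, these columns contain only off-diagonal entries, which we can estimate by \eqref{eq:moments}. It remains to guess $A$, the coefficients, and the coordinates of $\theta_i$ in $A$.

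\begin{algorithm}[ht]
\caption{Candidates from Columns of the Moment Matrix}\label{alg}
\begin{algorithmic}[1]
\Require live-edge graphs $X^{(1)},\dots,X^{(N)}$
\Ensure a list of candidates $(\hat\theta_1,\dots,\hat\theta_k)$
\State $\hat Q_{ea}\gets\frac1N\sum_{s=1}^N X^{(s)}_eX^{(s)}_a$ for all $e\ne a$; \quad $L\gets\emptyset$
\ForAll{$A\subseteq E$ with $|A|\le k+1$, \ $u\in(h\mathbb{Z}\cap[-r^2,r^2])^A$, \ $b\in(h\mathbb{Z}\cap[0,1])^A$}
\State $\hat p_e\gets b_e$ for $e\in A$
\State $\hat p_e\gets\mathrm{clip}\big(\sum_{a\in A}\hat Q_{ea}u_a\big)$ for $e\notin A$
\State add the vector $(\hat p_e)_{e\in E}$ to $L$
\EndFor
\State \Return all $k$-tuples of vectors from $L$
\end{algorithmic}
\end{algorithm}

\section{Conclusion}

A mixture of independent cascade models is learnable up to a list because each heavy component lies near a bounded combination of a few columns of the moment matrix. The bound on the coefficients controls the sampling error. The small number of columns keeps the list polynomial and makes the unobserved diagonal harmless.

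\subsection{Discussion and Future Work}

The list cannot be replaced by a single candidate. On a graph with one edge and with equal weights, the parameter pairs $(0,1)$ and $(\frac12,\frac12)$ produce the same data. Yet the tail of the edge has influences $(1,2)$ in the first mixture and $(\frac32,\frac32)$ in the second.

As in the original theorem, the list is too large for practical use, and the status of every edge must be observed. We have not optimized the exponents. It would be interesting to find a similar argument when only node activations are seen.

\section{Appendix}

\subsection{Proof for Theorem 1}

We use three standard facts. For the first two see \citet{rock}, and for the third see \citet{hoeff}.
\begin{itemize}
\item \emph{Separation.} If $D\subseteq\mathbb{R}^E$ is nonempty, compact and convex, and $\ip xy\le\max_{z\in D}\ip zy$ for every $y$, then $x\in D$.
\item \emph{Carath\'eodory.} If a set lies in a subspace of dimension at most $k$, then every point of its convex hull is a convex combination of at most $k+1$ of its points.
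\item \emph{Hoeffding.} The average of $N$ independent copies of a $[0,1]$-valued variable differs from its expectation by more than $t$ with probability at most $2\exp(-2Nt^2)$.
\end{itemize}

\begin{lemma}\label{lem:columns}
If $\pi^i\ge1/r$, then some $w\in\mathbb{R}^E$ with at most $k+1$ nonzero entries satisfies
\[
\|w\|_1\le r^2\qquad\text{and}\qquad\|\theta_i-Qw\|_\infty\le\frac1{4r}.
\]
\end{lemma}

\begin{proof}
For every $y\in\mathbb{R}^E$,
\[
\ip{\theta_i}{y}^2
\le r\sum_{j=1}^k\pi^j\ip{\theta_j}{y}^2
=r\ip{Qy}{y}
\le r\,\|Qy\|_\infty\|y\|_1
\le\Big(r^2\|Qy\|_\infty+\frac{\|y\|_1}{4r}\Big)^2,
\]
where the last step is $4\alpha\beta\le(\alpha+\beta)^2$. Let $K$ be the convex hull of the columns of $r^2Q$ and their negatives, and let $B=[-\frac1{4r},\frac1{4r}]^E$. The maximum of $\ip{\cdot}{y}$ is $r^2\|Qy\|_\infty$ on $K$ and $\|y\|_1/(4r)$ on $B$. By separation, $\theta_i\in K+B$. That is, $\|\theta_i-z\|_\infty\le1/(4r)$ for some $z\in K$.

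The columns of $Q$ lie in the span of $\theta_1,\dots,\theta_k$. By Carath\'eodory's theorem, $z$ is a convex combination of at most $k+1$ signed columns of $r^2Q$. Collecting coefficients gives $z=Qw$ with $w$ as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:moments}, Hoeffding's inequality and a union bound over the $\binom m2$ pairs of edges,
\begin{equation}\label{eq:good}
|\hat Q_{ea}-Q_{ea}|\le\frac1{2r^3}\qquad\text{for all } e\ne a,
\end{equation}
except with probability at most $m^2\exp(-N/(2r^6))\le\delta$. Assume that \eqref{eq:good} holds.

Fix a heavy component $i$. Take $w$ from Lemma~\ref{lem:columns} and let $A$ be its support. For $a\in A$, round $w_a$ and $p^i_a$ toward zero to multiples $u_a$ and $b_a$ of $h$. Then $\|u\|_1\le r^2$, so the algorithm tries $(A,u,b)$. Let $\hat\theta_i=(\hat p_e)_{e\in E}\in L$ be the resulting vector. For $e\in A$ we have $|p^i_e-\hat p_e|\le h\le1/r$. For $e\notin A$,
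\begin{align*}
\Big|p^i_e-\sum_{a\in A}\hat Q_{ea}u_a\Big|
&\le|p^i_e-(Qw)_e|+\sum_{a\in A}Q_{ea}\,|w_a-u_a|+\sum_{a\in A}|Q_{ea}-\hat Q_{ea}|\,|u_a|\\
&\le\frac1{4r}+(k+1)h+\frac{r^2}{2r^3}=\frac1r .
\end{align*}
Clipping cannot increase the distance to $p^i_e\in[0,1]$. Hence $\|\hat\theta_i-\theta_i\|_\infty\le1/r$.

To compare influences, draw independent uniform variables $U_e\in[0,1]$. Make $e$ live in one graph when $U_e<p^i_e$, and live in a second graph when $U_e<\hat p_e$. These are live-edge graphs for $\theta_i$ and $\hat\theta_i$, and they differ with probability at most $m/r$. When they do, the numbers of nodes reachable from $S$ differ by at most $n$. Therefore
\[
|\sigma_{\hat\theta_i}(S)-\sigma_{\theta_i}(S)|\le\frac{mn}{r}\le\epsilon\qquad\text{for every } S\subseteq V.
\]
The output contains all $k$-tuples from $L$, so one candidate achieves this for all heavy components together. The list size and running time are counted below.
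\end{proof}

\subsection{Runtime Analysis}

There are at most $(m+1)^{k+1}$ sets $A$. Each $u_a$ takes $8(k+1)r^3+1$ values, and each $b_a$ takes $4(k+1)r+1$ values. For fixed $k$, the loop therefore runs $\mathcal{O}((mr^4)^{k+1})$ times, and the output has $\mathcal{O}((mr^4)^{k(k+1)})$ candidates. Computing $\hat Q$ takes $\mathcal{O}(Nm^2)$ arithmetic operations. Each iteration and each output candidate takes $\mathcal{O}(m)$ more.

Since $\epsilon\le mn$, we have $r\le2mn/\epsilon$ and $m\le m^2n/\epsilon$. It follows that $N=\mathcal{O}((mn/\epsilon)^6\ln(m/\delta))$, that the list has size $\poly(m^2n/\epsilon)$, and that the time is $\poly(m^2n/\epsilon)\cdot\log(1/\delta)$, as claimed.

\end{document}
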